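\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[skip=6pt]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\As}{A^{\mathrm{s}}}
\newcommand{\Ws}{W^{\mathrm{s}}}
\newcommand{\Af}{A^{\mathrm{f}}}
\newcommand{\Wf}{W^{\mathrm{f}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Trap-Free Payoffs and the Existence of Stable and\\ Fully Stable Hypergraphic Networks}
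\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained network game, coalitions of agents choose the weights of their links subject to capacities and individual budgets. Castera, Fixary and Laraki (2026) introduced two solution concepts for these games: stability, where one weight changes at a time, and full stability, where the members of a coalition may lower other weights while raising their common one. With budgets, they obtained fully stable networks on bipartite graphs, for continuous, separable and concave payoffs with positive externalities. We replace bipartiteness, separability and concavity with an exact condition on each agent. A trap is a path that starts with the agent isolated, along which she wants more of every link she uses, and which ends at a network she does not accept. For continuous payoffs with positive externalities, a fully stable network exists on every hypergraph, under any budgets, provided that no agent has a trap. Conversely, an agent with a trap can be placed among linear agents without externalities so that no fully stable network exists. With concave partners, this can be done on a bipartite graph. A parallel characterization, with concave partners, holds for stability under arbitrary externalities. Two open questions of Castera, Fixary and Laraki are settled as a result. For continuous payoffs with positive externalities, joint quasiconcavity in one's own links guarantees a fully stable network on every hypergraph, whereas component-wise concavity does not, even on bipartite graphs without budgets.
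\end{abstract}

\section{Introduction}

This paper determines which continuous payoff functions guarantee the existence of a \emph{stable} weighted network and, when externalities are positive, of a \emph{fully stable} one.

In network formation theory, the reference concept is the pairwise stability of Jackson and Wolinsky \cite{JW}. A link can be weakened by either of its members, but strengthening it takes the consent of both. Bich and Morhaim \cite{BM} proved that pairwise stable weighted networks exist when payoffs are continuous and quasiconcave in each weight. Their model accommodates very general payoffs, but a deviation affects a single link.

In matching theory, deviations are richer, since agents who form a pair may leave their current partners at the same time \cite{GS}. Stable fractional matchings exist on bipartite graphs \cite{BB} and on hypergraphs \cite{AF,BF}. These results concern agents who rank their links, which corresponds to linear payoffs without externalities.

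Castera, Fixary and Laraki \cite{CFL} brought the two theories into one model, where links are coalitions and agents have budgets. Stability is their version of the first concept, and full stability is their version of the second. They proved that stable networks exist under the assumptions of Bich and Morhaim. For continuous separable payoffs with positive externalities, they obtained fully stable networks in two cases: component-wise quasiconcave payoffs without budgets, and concave payoffs on a bipartite graph. They asked whether separability can be dropped in the first case, and whether bipartiteness can be dropped in the second \cite[Section 6]{CFL}.

\subsection{Contributions}

Our results rest on one notion, which involves a single agent. She \emph{accepts} a network if it meets her budget and she cannot gain by lowering her weights. She \emph{wants} a link if some deviation that raises it, within her budget, would benefit her. A \emph{trap} is a path of networks that starts with all her weights at zero, along which she wants every link in use, and which ends at a network that she does not accept. The trap is \emph{simple} or \emph{full} according to whether the deviations are those of stability or of full stability.

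The main result, Theorem \ref{thm:main}, concerns continuous payoffs with positive externalities. If no agent has a full trap, then a fully stable network exists, whatever the hypergraph, the capacities and the budgets. If an agent has a full trap, then she belongs to a game without a fully stable network in which all other agents are linear and have no externalities. Thus, among agents with continuous payoffs and positive externalities, there is a \emph{largest} class that contains those of fractional matching and guarantees full stability. It consists of the agents without a full trap. The same class is the largest one on bipartite graphs, if it is required to contain the concave agents without externalities.

The second result, Theorem \ref{thm:stable}, is the analogue for stability and allows arbitrary externalities. Among agents with continuous payoffs, those without a simple trap form the largest class that contains the concave agents without externalities and guarantees stability. This class strictly contains the one covered by \cite[Theorem 3.3]{CFL}.

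We then make the condition explicit. Payoffs are continuous with positive externalities in the following statements.
\begin{itemize}
\item A payoff that is jointly quasiconcave in the agent's own links has no full trap (Proposition \ref{prop:jqc}). This answers the second question of \cite{CFL} positively, and separability is not needed.
\item A component-wise concave payoff can have a full trap, even without budgets or externalities. This answers the first question negatively (Corollary \ref{cor:counter}).
\item A payoff that is strictly increasing in the agent's own links has no full trap if and only if, whenever her budget is exhausted, some link in use is not wanted (Proposition \ref{prop:least}). Such an agent may have a disconnected set of optimal allocations (Example \ref{ex:teams}).
\item For separable payoffs with budgets, the exact requirement on a family of components that includes the linear ones is concavity up to the first maximizer (Corollary \ref{cor:sep}).
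\end{itemize}

Figure \ref{fig:summary} compares these results with earlier ones. Necessity always refers to the guarantee of existence over a class of games: a particular game may have a stable network although one of its agents has a trap.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & earlier sufficient condition & exact condition\\
\hline
stable, hypergraph, budgets & QC \cite{CFL,FCL} & no simple trap\\
\hline
fully stable, hypergraph, no budgets & S, QC \cite{CFL} & no full trap\\
fully stable, bipartite graph, budgets & S, C \cite{CFL} & no full trap\\
fully stable, hypergraph, budgets & L, NE \cite{AF,BF} & no full trap\\
\hline
\end{tabular}
\caption{Conditions for existence. Payoffs are continuous, and the last three rows assume positive externalities. QC and C stand for component-wise quasiconcave and concave, S for separable, L for linear, and NE for no externalities. Exactness is meant in the sense of Theorems \ref{thm:stable} and \ref{thm:main}.}
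\label{fig:summary}
\end{figure}

\subsection{Literature on Network Formation Theory}

For unweighted networks, Jackson and Watts \cite{JWatts} relate non-existence to cycles of improving paths. A trap is a different object: it concerns one agent, and her payoff need not increase along it.

For weighted networks, the closest results are those of \cite{BM,CFL}. In a later paper, Fixary, Castera and Laraki \cite{FCL} study refinements of stability under constraints. Their existence theorem for stable networks keeps the assumptions of continuity and component-wise quasiconcavity. Our fixed-point map lets the most reluctant member of a coalition determine its weight, an idea already present in \cite{BM} and \cite[Proposition 5.2]{CFL}. The new step is to construct the agents' signals from a connectedness property, with no convexity assumption.

\subsection{Literature on Matching Theory}

Aharoni and Fleiner \cite{AF} derived stable fractional matchings in hypergraphs from Scarf's lemma \cite{Scarf}, and Bir\'o and Fleiner \cite{BF} allowed capacities on agents and coalitions. Alkan and Gale \cite{AG} treat nonlinear choice in two-sided markets under a substitutability condition. In markets with a continuum of agents, fixed-point arguments give existence without substitutability \cite{AH,CKK,JV,GV}. Proposition \ref{prop:jqc} is close in spirit to that work, with convexity coming from preferences instead of aggregation.

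Proving necessity by surrounding one agent with well-behaved partners is the maximal domain method. For indivisible contracts, see Hatfield and Kojima \cite{HKoj}, Hatfield and Kominers \cite{HKom}, and Gui\~naz\'u et al.\ \cite{Gui}. In our counter-examples the partners perform arithmetic operations. We borrow this idea from the reductions of Daskalakis, Goldberg and Papadimitriou \cite{DGP} and of Kintali et al.\ \cite{Kin}, and verify the constructions in full.

\subsection{Outline}

Section \ref{sec:model} recalls the model. Section \ref{sec:stable} introduces traps and treats stability. Section \ref{sec:counter} defines full traps and turns each of them into counter-examples. Section \ref{sec:exist} proves existence and the characterization for full stability. Section \ref{sec:disc} lists what remains open. The longer proofs are in Appendix \ref{app}.

\section{Reminders on Constrained Network Games}\label{sec:model}

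Let $\N$ be a finite set of agents and $\E$ a nonempty set of nonempty subsets of $\N$, called \emph{links} or \emph{coalitions}. Each link has a capacity $\alpha_C\in(0,\infty)$, and each agent has a budget $\beta_i\in(0,\infty]$.\footnote{In \cite{CFL}, capacities are normalized to be at most one. We do not normalize them, and we omit links of capacity zero. As in the proofs of \cite{CFL}, deviations must respect capacities.} An agent with $\beta_i=\infty$ \emph{has no budget}. The set of networks is $X=\prod_{C\in\E}[0,\alpha_C]$.

Write $\E^i=\{C\in\E:i\in C\}$. The restrictions of a network $x$ to $\E^i$, to $\E\setminus\E^i$ and to $\E\setminus\{C\}$ are $x^i$, $x^{-i}$ and $x_{-C}$. Let
\[
F_i=\Big\{x\in X:\sum_{C\in\E^i}x_C\le\beta_i\Big\}.
\]
A network is \emph{feasible} if it belongs to every $F_i$. We compare vectors coordinate by coordinate and use the supremum norm. Open and closed sets are relative to $X$. Finally, $t^+=\max\{t,0\}$ and $[t]_0^a=\min\{t^+,a\}$.

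\begin{definition}[Network game]
A \emph{network game} $\Gamma=(\N,\E,u,\alpha,\beta)$ consists of the above data and of a payoff function $u_i:X\to\R$ for each agent $i$.
\end{definition}

\begin{definition}[Stable network \cite{CFL}]
A feasible network $x$ is \emph{stable} if, for every $C\in\E$:
\begin{enumerate}
\item $u_i(t,x_{-C})\le u_i(x)$ for all $i\in C$ and $t\in[0,x_C]$;
\item there is no $t>x_C$ such that $(t,x_{-C})$ is feasible and $u_i(t,x_{-C})>u_i(x)$ for all $i\in C$.
\end{enumerate}
\end{definition}

\begin{definition}[Fully stable network \cite{CFL}]\label{def:full}
A feasible network $x$ is \emph{fully stable} if:
\begin{enumerate}
\item $u_i(y^i,x^{-i})\le u_i(x)$ for all $i\in\N$ and $0\le y^i\le x^i$;
\item there are no link $C$ and feasible network $y$ such that $y_C\ge x_C$, $y_{-C}\le x_{-C}$, $y_D=x_D$ whenever $D\cap C=\emptyset$, and $u_i(y)>u_i(x)$ for all $i\in C$.
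\end{enumerate}
\end{definition}

A fully stable network is stable. We keep the labels of \cite{CFL} for the following assumptions on a payoff $u_i$. A game satisfies one of them when all its agents do.
\begin{description}
\item[(C0)] $u_i$ is continuous.
\item[(QC), (C)] $u_i$ is quasiconcave, respectively concave, in each weight separately.
\item[(S), (L)] $u_i$ is a sum of functions of one weight each, respectively linear.
\item[(NE)] $u_i$ does not depend on $x^{-i}$ (no externalities).
\item[(PE)] $u_i$ is nondecreasing in $x^{-i}$ on $X$ (positive externalities).\footnote{In \cite{CFL}, this monotonicity is required on feasible networks only. For separable payoffs, the two versions agree once each capacity is replaced by $\min\{\alpha_C,\min_{i\in C}\beta_i\}$, which changes neither the feasible networks nor the fully stable ones.}
\end{description}
The game is \emph{bipartite} \textbf{(B)} if $(\N,\E)$ is a bipartite graph. Unless we write ``component-wise'', concavity means joint concavity.

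\begin{theorem*}[Castera--Fixary--Laraki \cite{CFL}]
A game satisfying (C0) and (QC) has a stable network. A game satisfying (C0), (S) and (PE) has a fully stable network if it satisfies (QC) and has no budgets, or if it satisfies (C) and (B).
\end{theorem*}

These are the existence statements of Theorem 3.3, Proposition 5.2, Theorem 5.4 and Corollary 5.5 of \cite{CFL}. We will recover them without using them.

To place the same agent in different games, we describe her by her type.

\begin{definition}[Type]
A \emph{type} consists of disjoint finite sets $I$ (own links) and $J$ (external links), capacities $(\alpha_C)_{C\in I\cup J}$, a budget, and a continuous function $v$ on $Y=\prod_{C\in I\cup J}[0,\alpha_C]$. An agent $i$ \emph{has this type} if $I$ can be identified with $\E^i$, and $J$ with a subset of $\E\setminus\E^i$, so that the capacities and the budget agree and $u_i(x)=v(x_{I\cup J})$.
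\end{definition}

A type has positive externalities if $v$ is nondecreasing in $x_J$. A class of types \emph{guarantees} (full) stability if every game whose agents all have types in the class admits a (fully) stable network.

\section{Stability in Hypergraphic Networks without Traps}\label{sec:stable}

We first define traps for arbitrary sets, so that one argument covers both stability notions. Suppose that agent $i$ has a set $A_i\subseteq X$ of networks that she \emph{accepts} and, for each $C\in\E^i$, a set $W_{i,C}\subseteq X$ of networks at which she \emph{wants} $C$. For a path $\gamma:[0,1]\to X$, let $\supp\gamma_C$ be the closure of $\{t:\gamma_C(t)>0\}$.

\begin{definition}[Trap]
A \emph{trap} of agent $i$ is a continuous path $\gamma:[0,1]\to X$ such that:
\begin{enumerate}
\item $\gamma_C(0)=0$ for every $C\in\E^i$;
\item $\gamma(t)\in W_{i,C}$ for every $C\in\E^i$ and every $t\in\supp\gamma_C$;
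\item $\gamma(1)\notin A_i$.
\end{enumerate}
\end{definition}

The path need not be monotone, and the weights of external links may vary freely. Because supports are closed, a link must also be wanted at the moments when it is opened or closed.

\begin{theorem}\label{thm:cover}
Suppose that every $A_i$ is closed, that every $W_{i,C}$ is open and contained in $\{x:x_C<\alpha_C\}$, and that no agent has a trap. Then there is a network $x\in\bigcap_{i\in\N}A_i$ such that every link $C$ has a member $i$ with $x\notin W_{i,C}$.
\end{theorem}

\begin{proof}[Sketch of proof]
Up to a tolerance, consider the region that agent $i$ can reach from isolation while wanting all the links she uses. She accepts this region, and on its boundary some link in use is not wanted. This allows us to define a continuous signal for each of her links. Inside the region, the signal is nonnegative and vanishes only if the link is not wanted. Outside the region, it is negative for some link in use. We move each weight by the smallest signal of its members and apply Brouwer's theorem. See Appendix \ref{app:cover} for the complete argument.
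\end{proof}

\begin{definition}[Simple trap]
Let $\As_i$ be the set of $x\in F_i$ such that $u_i(t,x_{-C})\le u_i(x)$ for all $C\in\E^i$ and $t\in[0,x_C]$. Let $\Ws_{i,C}$ be the set of $x\in X$ for which some $y=(t,x_{-C})\in F_i$ satisfies $t>x_C$ and $u_i(y)>u_i(x)$. We call $y$ a \emph{witness}. A \emph{simple trap} is a trap for these sets.
\end{definition}

Under (C0), $\As_i$ is closed, since a profitable decrease remains available and profitable at nearby networks. The set $\Ws_{i,C}$ is open: after lowering $t$ slightly, the witness meets the budget strictly, and the same $t$ then works at nearby networks.

The same definitions make sense for a type, with $Y$ in place of $X$. The sets of an agent are the preimages of those of her type under the projection $X\to Y$. Hence she has a trap if and only if her type has one.

\begin{theorem}\label{thm:stable}
\leavevmode
\begin{enumerate}
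\item A continuous (C0) network game in which no agent has a simple trap admits a stable network.
\item Let $\tau$ be a type with a simple trap. There is a bipartite (B) game without a stable network in which one agent has type $\tau$, and every other agent has a concave piecewise linear payoff, no externalities (NE) and no budget.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Theorem \ref{thm:cover} to the sets $\As_i$ and $\Ws_{i,C}$. The resulting network is feasible, and no agent gains by lowering a weight. Each link has a member who gains from no feasible increase of its weight. The network is therefore stable. The second part is proved in Appendices \ref{app:system} and \ref{app:bip}.
\end{proof}

Traps can be excluded by a local test. Fix an agent $i$, and for $T\subseteq\E^i$ let
\[
X_T=\{x\in X:x_C=0\text{ for all }C\in\E^i\setminus T\}.
\]

\begin{lemma}\label{lem:local}
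Suppose that $A_i$ is closed and contains $X_\emptyset$. Suppose also that, for every nonempty $T\subseteq\E^i$ and every $x\in A_i\cap X_T\cap\bigcap_{C\in T}W_{i,C}$, all networks of $X_T$ close enough to $x$ belong to $A_i$. Then $i$ has no trap.
\end{lemma}

\begin{proof}
Let $\gamma$ be a trap and $t^*=\inf\{t:\gamma(t)\notin A_i\}$. Since $\gamma(0)\in A_i$ and $A_i$ is closed, $\gamma(t^*)\in A_i$ and $t^*<1$. Let $T=\{C\in\E^i:t^*\in\supp\gamma_C\}$. Every link of $T$ is wanted at $\gamma(t^*)$, and $\gamma(t)\in X_T$ for $t$ near $t^*$. Whether or not $T$ is empty, the hypotheses give $\gamma(t)\in A_i$ for $t$ near $t^*$. This contradicts the definition of $t^*$.
\end{proof}

\begin{proposition}\label{prop:peak}
Let $u_i$ be continuous. Suppose that, for all $x\in F_i$ and $C\in\E^i$, the function $u_i(\cdot,x_{-C})$, restricted to $\{t:(t,x_{-C})\in F_i\}$, is nondecreasing up to its smallest maximizer. Then $i$ has no simple trap. This holds in particular under (QC).
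\end{proposition}

\begin{proof}
Take $T$ and $x$ as in Lemma \ref{lem:local}, and let $C\in T$. There is $b>x_C$ such that $(b,x_{-C})$ meets the budget of $i$ strictly and
\[
u_i(b,x_{-C})>\max_{0\le t\le x_C}u_i(t,x_{-C}).
\]
These strict inequalities persist when $x$ is replaced by a nearby $x'\in X_T$. Thus $x'\in F_i$, and the smallest maximizer of the restriction of $u_i(\cdot,x'_{-C})$ exceeds $x'_C$. Lowering $x'_C$ is then unprofitable. The links of $\E^i\setminus T$ have weight zero, so $x'\in\As_i$.
\end{proof}

The proposition allows any number of local maxima after the first global one, so Theorem \ref{thm:stable} strictly extends \cite[Theorem 3.3]{CFL}. It also shows that concave types have no simple trap. Consequently, the types without a simple trap form the largest class that guarantees stability and contains the concave types without externalities.

\section{Full Stability: Traps and Counter-examples}\label{sec:counter}

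For full stability, the agent must take into account that she can lower several weights at once.

\begin{definition}[Full trap]
Let $\Af_i$ be the set of $x\in F_i$ such that $u_i(y^i,x^{-i})\le u_i(x)$ whenever $0\le y^i\le x^i$. For $C\in\E^i$, let $\Wf_{i,C}$ be the set of $x\in X$ for which some $y\in F_i$, again called a \emph{witness}, satisfies
\[
y_C>x_C,\qquad y_{-C}\le x_{-C},\qquad y^{-i}=x^{-i},\qquad u_i(y)>u_i(x).
\]
A \emph{full trap} is a trap for these sets.
\end{definition}

As before, having a full trap depends only on the agent's type. In this section and the next, ``accepts'' and ``wants'' refer to these sets.

\begin{lemma}\label{lem:open}
If $u_i$ is continuous, then $\Af_i$ is closed and every $\Wf_{i,C}$ is open.
\end{lemma}

\begin{proof}
Let $y$ be a witness for $C$ at $x$. Given $\tilde x\in X$, define $\tilde y$ by
\begin{equation}\label{eq:witness}
\tilde y_C=y_C,\qquad \tilde y_D=\min\{y_D,\tilde x_D\}\quad(D\in\E^i\setminus\{C\}),\qquad \tilde y^{-i}=\tilde x^{-i}.
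\end{equation}
Then $\tilde y\in F_i$, and $\tilde y\to y$ as $\tilde x\to x$. So $\tilde y$ is a witness at $\tilde x$ when $\tilde x$ is near $x$. Similarly, if $y^i\le x^i$ is a profitable decrease at $x$, then $\min\{y^i,\tilde x^i\}$ is a profitable decrease at every $\tilde x$ near $x$. Since $F_i$ is closed, so is $\Af_i$.
\end{proof}

\subsection{Link with Matching Theory}

In a matching problem, an agent whose budget is exhausted has a worst partner among her current ones. She would not give up time with the others to see more of that partner. For increasing payoffs, the absence of a full trap is exactly this property.

\begin{proposition}\label{prop:least}
Let $u_i$ be continuous and strictly increasing in the weight of each link of $\E^i$. Then $i$ has no full trap if and only if, at every $x$ with $\sum_{C\in\E^i}x_C=\beta_i$, some $C\in\E^i$ with $x_C>0$ is not wanted.
\end{proposition}

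\begin{proof}
Here $\Af_i=F_i$. A trap must therefore pass through a network that exhausts the budget, and all the links in use are wanted there.

Conversely, let $x$ exhaust the budget, and suppose that all links of $T=\{C\in\E^i:x_C>0\}$ are wanted at $x$. They are then below capacity, so $(\lambda x^i,x^{-i})\in X$ for $0\le\lambda\le1+\varepsilon$, if $\varepsilon>0$ is small. For $\lambda<1$, each link of $T$ is wanted because a small increase is possible. For $\lambda$ near $1$, it is wanted by Lemma \ref{lem:open}. For small $\varepsilon$, this segment is a trap, as it ends outside $F_i$.
\end{proof}

For a linear payoff with positive coefficients, the link in use with the smallest coefficient is not wanted. By contrast, each agent in the counter-example of \cite[Theorem 4.6]{CFL} wants both of her links when they have weight $1/2$, and so has a full trap. The next example shows that the criterion does not require quasiconcavity.

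\begin{example}\label{ex:teams}
An agent has four links of capacity $1$, a budget of $1$, and the payoff
\[
v(x)=4\sum_{k=1}^4x_k-\sum_{k=1}^4x_k^2+\frac13(x_1+x_2-x_3-x_4)^2 .
\]
All partial derivatives are positive on $[0,1]^4$. Suppose that $d\in\R^4$ has at most one positive coordinate. Then $|d_1+d_2-d_3-d_4|$ is at most the sum of three of the $|d_k|$, so its square is at most $3\sum_kd_k^2$. It follows that $v(x+d)\le v(x)+\nabla v(x)\cdot d$.

Let $x$ exhaust the budget, and let $k$ minimize $\partial_kv(x)$ among the links in use. If $x+d$ meets the budget, raises link $k$ and raises no other link, then
\[
\nabla v(x)\cdot d\le\partial_kv(x)\sum_{l}d_l\le0 .
\]
So $k$ is not wanted, and the agent has no full trap. Yet her only optimal allocations are $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$. They give $23/6$, while their midpoint gives $15/4$. She prefers working with either team to dividing her time between the two.
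\end{example}

\subsection{Two Counter-examples from Every Full Trap}

\begin{theorem}\label{thm:counter}
Let $\tau$ be a type with a full trap. Each of the following families contains a game in which one agent has type $\tau$ and no network is fully stable:
\begin{enumerate}
\item bipartite (B) games in which every other agent has a concave piecewise linear payoff, no externalities (NE) and no budget;
\item games in which every other agent has a linear (L) payoff and no externalities (NE).
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
An auxiliary link records a position along the trap. The partners of the agent limit her weights to those of that position. The position advances if she uses almost all that is offered, and moves back if she uses much less. It cannot rest at the start, where nothing is offered, or at the end, which she does not accept. If it rests in between, then some link that she wants is below its limit by a definite amount. We make the cost of exceeding a limit small enough that the other members of this link agree to her deviation, however large it is. The details are in Appendices \ref{app:system}, \ref{app:bip} and \ref{app:lin}.
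\end{proof}

This answers the question of \cite[Section 5.1]{CFL} about non-separable games without budgets.

\begin{corollary}\label{cor:counter}
There is a bipartite (B) game with unit capacities and no budgets that satisfies (C0), (C) and (NE) and has no fully stable network.
\end{corollary}

\begin{proof}
Consider two links of capacity $1$, no budget, and $v(x)=x_1+x_2-3x_1x_2$, which is affine in each weight. Since $v(t,t)\le1/3<1=v(1,0)=v(0,1)$, both links are wanted at $(t,t)$ for $0\le t\le1/2$. Since $v(\frac12,\frac12)<v(\frac12,0)$, this segment is a full trap. Apply the first part of Theorem \ref{thm:counter}. As there are no budgets, each weight can be rescaled to have capacity one.
\end{proof}

\section{Full Stability: Existence Results}\label{sec:exist}

\subsection{The Hypergraphic Case with Constraints and with Positive Externalities}

\begin{theorem}\label{thm:exist}
A continuous (C0) network game with positive externalities (PE) in which no agent has a full trap admits a fully stable network.
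\end{theorem}

\begin{proof}
By Lemma \ref{lem:open}, Theorem \ref{thm:cover} applies to the sets $\Af_i$ and $\Wf_{i,C}$. The resulting network $x$ is feasible and satisfies the first condition of Definition \ref{def:full}.

Suppose that $C$ and $y$ violate the second condition. Choose $i\in C$ with $x\notin\Wf_{i,C}$, and let $z=(y^i,x^{-i})\in F_i$. Since $y^{-i}\le x^{-i}$, (PE) gives $u_i(z)\ge u_i(y)>u_i(x)$. If $y_C>x_C$, then $z$ is a witness for $C$ at $x$. If $y_C=x_C$, then $z^i\le x^i$, and so $x\notin\Af_i$. Both cases are impossible.
\end{proof}

The following assumption gives a large family of agents to which the theorem applies. It requires no smoothness, monotonicity or separability.

\begin{assumption}[\textbf{JQC}]
For every $x^{-i}$, the function $u_i(\cdot,x^{-i})$ is quasiconcave on the convex set $\{y^i:(y^i,x^{-i})\in F_i\}$.
\end{assumption}

\begin{proposition}\label{prop:jqc}
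If $u_i$ satisfies (C0) and (JQC), then the sets $\Af_i$ and $\Wf_{i,C}$ satisfy the hypotheses of Lemma \ref{lem:local}, and $i$ has no full trap. Hence every game satisfying (C0), (JQC) and (PE) admits a fully stable network.
\end{proposition}

\begin{proof}[Sketch of proof]
At an accepted network where all links of $T$ are wanted, the displacements to the witnesses are the columns of a matrix with a nonnegative inverse. This remains true nearby. If a nearby network allowed a profitable decrease, it would be a convex combination of strictly better networks. See Appendix \ref{app:jqc}.
\end{proof}

Assumptions (S) and (C) together imply (JQC). The existence result of \cite{CFL} for bipartite graphs therefore extends to all hypergraphs. We can now state the characterization.

\begin{theorem}\label{thm:main}
Let $\tau$ be a type with positive externalities. The following are equivalent.
\begin{enumerate}
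\item $\tau$ has no full trap.
\item Every game satisfying (C0) and (PE), in which one agent has type $\tau$ and no other agent has a full trap, admits a fully stable network.
\item Every game in which one agent has type $\tau$, and all others satisfy (L) and (NE), admits a fully stable network.
\item Every bipartite game in which one agent has type $\tau$, and all others have continuous concave payoffs, no externalities and no budget, admits a fully stable network.
\end{enumerate}
In particular, among types with positive externalities, those without a full trap form the largest class that guarantees full stability and contains the linear types without externalities.
\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} shows that 1 implies 2. The other agents in 3 and 4 satisfy (C0), (JQC) and (PE), so 2 implies both statements by Proposition \ref{prop:jqc}. Each of 3 and 4 implies 1 by Theorem \ref{thm:counter}.

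The class in the last sentence guarantees full stability by Theorem \ref{thm:exist}, and contains the linear types without externalities by Proposition \ref{prop:jqc}. Every member of any class with these two properties satisfies 3, and hence 1.
\end{proof}

\subsection{The Separable Case}

For a continuous function $f$ on an interval $[0,\alpha]$, let $m(f)$ be its smallest maximizer.

\begin{proposition}\label{prop:sep}
Let $u_i(x)=\sum_{C\in\E}f_C(x_C)$ be continuous. Agent $i$ has no full trap in either of the following cases:
\begin{enumerate}
\item she has no budget, and $f_C$ is nondecreasing on $[0,m(f_C)]$ for every $C\in\E^i$;
\item $f_C$ is concave on $[0,m(f_C)]$ for every $C\in\E^i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $m_C=m(f_C)$. In both cases, $f_C$ is nondecreasing on $[0,m_C]$ for $C\in\E^i$. Take $T$ and $x$ as in Lemma \ref{lem:local}.

We claim that $x_C<m_C$ for $C\in T$. Otherwise, since $x$ is accepted, $f_C(x_C)\ge f_C(m_C)$, so $x_C$ maximizes $f_C$. Resetting $y_C$ to $x_C$ in a witness $y$ for $C$ then gives a profitable decrease, a contradiction. By the claim and monotonicity, a network of $X_T$ near $x$ is accepted as soon as it belongs to $F_i$. This settles the first case.

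In the second case, delete the links of $\E^i\setminus T$ and lower the capacity of each $C\in T$ to $m_C$. The resulting type satisfies (JQC) and still accepts $x$. It still wants each $C\in T$, because we may replace $y_C$ by $\min\{y_C,m_C\}$ in a witness. By Proposition \ref{prop:jqc}, it accepts all networks near $x$. Since $x_C<m_C$ on $T$, all networks of $X_T$ near $x$ therefore belong to $F_i$.
\end{proof}

Together with Theorem \ref{thm:exist}, the first case recovers the existence statement of \cite[Proposition 5.2]{CFL}. The second case cannot be weakened.

\begin{corollary}\label{cor:sep}
Let $\mathcal F$ be a family of continuous functions, each defined on some interval $[0,\alpha]$, that contains all linear functions on all such intervals. The following are equivalent.
\begin{enumerate}
\item Every game satisfying (C0), (S) and (PE), in which the components of each payoff on the agent's own links belong to $\mathcal F$, admits a fully stable network.
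\item Every $f\in\mathcal F$ is concave on $[0,m(f)]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:sep} and Theorem \ref{thm:exist} show that 2 implies 1. Now let $f\in\mathcal F$ be defined on $[0,\alpha]$ and fail to be concave on $[0,m]$, where $m=m(f)$. By the second part of Theorem \ref{thm:counter}, it suffices to find a separable type without externalities, with components $f$ or linear, that has a full trap.

Suppose first that $f(a)>f(t)$ for some $a<t\le m$, so that $t<m$. Take one link with payoff $f$ and no budget. The segment from $0$ to $t$ is a trap, with witness $m$ throughout.

Otherwise, $f$ is nondecreasing on $[0,m]$. There are $a<t<b$ in $[0,m]$ such that
\[
f(t)<f(b)-\kappa(b-t),\qquad\text{where }\kappa=\frac{f(b)-f(a)}{b-a}.
\]
Here $\kappa>0$, since otherwise $f$ would be constant on $[a,b]$. Take $v(x)=f(x_1)+\kappa x_2$, with capacities $\alpha$ and $b$ and with budget $b$. Let $x=(t,b-t)$. For $0\le\lambda\le1$,
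\[
v(\lambda x)\le v(x)<v(b,0)=v(a,b-a).
\]
So link $1$ is wanted at $\lambda x$, with witness $(b,0)$. Link $2$ is wanted at $x$, with witness $(a,b-a)$, and at $\lambda x$ for $\lambda<1$, by a small increase. By Lemma \ref{lem:open}, the segment from $0$ to $(1+\varepsilon)x$ is a trap for small $\varepsilon>0$.
\end{proof}

\section{Discussion}\label{sec:disc}

For continuous payoffs, traps are the only individual obstruction to stability and, under positive externalities, to full stability. Three questions are not addressed by this characterization.

The first concerns full stability with negative externalities. Theorem \ref{thm:counter} makes no assumption on the sign of externalities, but Theorem \ref{thm:exist} does. The assumption cannot simply be removed: the agents in the counter-example of \cite[Theorem 4.5]{CFL} are linear, and so have no full trap. A condition covering that case would have to account for the links that an agent's partners can lower.

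The second concerns smaller families of partners. Our converse uses either linear partners on a hypergraph or concave partners on a bipartite graph. We have not determined which types guarantee full stability when the partners are linear and the graph is also bipartite.

The third is computational. Our proof uses Brouwer's theorem and a limit. It does not provide the finite or polynomial algorithm that \cite{CFL} asks for in the separable concave case.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:cover}}\label{app:cover}

Let $L=\max_C\alpha_C$ and $N_{i,C}=X\setminus W_{i,C}$. The set $N_{i,C}$ is compact and contains the face $\{x_C=\alpha_C\}$. Fix $\varepsilon>0$ and define
\[
w_{i,C}(x)=\big(\dist(x,N_{i,C})-\varepsilon\big)^+ .
\]
This function is $1$-Lipschitz, with values in $[0,L]$. The set
\[
O_i=\{x\in X:\text{ for every }C\in\E^i,\ x_C<\varepsilon\text{ or }w_{i,C}(x)>0\}
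\]
is open and contains the convex set $Z_i=\{x:x^i=0\}$. Let $H_i$ be the path component of $O_i$ that contains $Z_i$. Since balls in $X$ are convex, $H_i$ is open and $\overline{H_i}\cap O_i=H_i$.

\paragraph{Step 1. Every point of $\overline{H_i}$ is within $\varepsilon$ of $A_i$.}
Let $x\in H_i$, and let $\gamma$ be a path in $O_i$ from a point of $Z_i$ to $x$. Define $\tilde\gamma_C=(\gamma_C-\varepsilon)^+$ for $C\in\E^i$, and $\tilde\gamma_C=\gamma_C$ otherwise. This path starts in $Z_i$ and stays within $\varepsilon$ of $\gamma$.

If $C\in\E^i$ and $t\in\supp\tilde\gamma_C$, then $\gamma_C(t)\ge\varepsilon$. As $\gamma(t)\in O_i$, we get $\dist(\gamma(t),N_{i,C})>\varepsilon$, and hence $\tilde\gamma(t)\in W_{i,C}$. Since $\tilde\gamma$ is not a trap, $\tilde\gamma(1)\in A_i$. Thus $\dist(x,A_i)\le\varepsilon$, and this inequality extends to $\overline{H_i}$ by continuity.

\paragraph{Step 2. The signals.}
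Let $h_i(x)=\dist(x,H_i)$ and $M=2+L/\varepsilon$. For $C\in\E^i$, set
\[
p_{i,C}(x)=w_{i,C}(x)-Mh_i(x).
\]
We claim that if $h_i(x)>0$, then some $C\in\E^i$ satisfies $x_C>0$ and $p_{i,C}(x)<0$.

Suppose that $h_i(x)\ge\varepsilon$. Then $x\notin Z_i$, so $x_C>0$ for some $C\in\E^i$, and $p_{i,C}(x)\le L-M\varepsilon<0$.

Suppose that $0<h_i(x)<\varepsilon$, and let $z$ be a point of $\overline{H_i}$ nearest to $x$. If $z$ belonged to the open set $H_i$, a small move from $z$ towards $x$ would give a nearer point of $H_i$. So $z\notin H_i$, and therefore $z\notin O_i$. There is then $C\in\E^i$ with $z_C\ge\varepsilon$ and $w_{i,C}(z)=0$. For this link,
\[
x_C\ge\varepsilon-h_i(x)>0\qquad\text{and}\qquad p_{i,C}(x)\le h_i(x)-Mh_i(x)<0 .
\]

\paragraph{Step 3. A fixed point.}
Let $g_C=\min_{i\in C}p_{i,C}$. By Brouwer's theorem, the continuous map
\[
x\longmapsto\big([x_C+g_C(x)]_0^{\alpha_C}\big)_{C\in\E}
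\]
from $X$ to itself has a fixed point $x$. At this point, $x_C>0$ implies $g_C(x)\ge0$, and $x_C<\alpha_C$ implies $g_C(x)\le0$.

The first implication and Step 2 give $h_i(x)=0$ for all $i$. By Step 1, $\dist(x,A_i)\le\varepsilon$ for all $i$. Moreover, $g_C(x)=\min_{i\in C}w_{i,C}(x)$. If $x_C<\alpha_C$, the second implication gives a member $i$ of $C$ with $\dist(x,N_{i,C})\le\varepsilon$. If $x_C=\alpha_C$, then $x\in N_{i,C}$ for every $i\in C$. Hence
\[
\max_{i\in\N}\dist(x,A_i)\le\varepsilon
\qquad\text{and}\qquad
\max_{C\in\E}\min_{i\in C}\dist(x,N_{i,C})\le\varepsilon .
\]

\paragraph{Step 4. Passing to the limit.}
Both left-hand sides are continuous functions of $x$ that do not depend on $\varepsilon$. They vanish at any limit point of the fixed points as $\varepsilon\to0$, and such a point exists because $X$ is compact. Since the sets $A_i$ and $N_{i,C}$ are closed, it has the required properties.\hfill$\square$

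\subsection{From a Trap to a System of Equations}\label{app:system}

This subsection is common to Theorem \ref{thm:stable}(2) and Theorem \ref{thm:counter}. Fix a type with a trap $\gamma:[0,1]\to Y$, either simple or full. Let $A$ and $(W_C)_{C\in I}$ be the corresponding subsets of $Y$. The set $I$ is nonempty, since otherwise $A=Y$.

By compactness, there is $\delta>0$ with the following two properties. For each $C\in I$, every point of $Y$ within $3\delta$ of $\gamma(\supp\gamma_C)$ belongs to $W_C$. No point within $3\delta$ of $\gamma(1)$ belongs to $A$.

Choose $0=t_0<\dots<t_m=1$ with $\|\gamma(t_k)-\gamma(t_{k-1})\|<\delta$. Let $c^k\in Y$ be obtained by rounding each coordinate of $\gamma(t_k)$ down to a multiple of $\delta$. Then $c^0_C=0$ for $C\in I$, and $c^k-c^{k-1}=\delta\sigma^k$ with $\sigma^k\in\{-1,0,1\}^{I\cup J}$. The polygonal path through these points is
\[
c(s)=c^0+\sum_{k=1}^m\sigma^k\,[s-(k-1)\delta]_0^\delta,\qquad 0\le s\le m\delta .
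\]
For $(k-1)\delta\le s\le k\delta$, the point $c(s)\in Y$ is within $2\delta$ of both $\gamma(t_{k-1})$ and $\gamma(t_k)$. If in addition $c_C(s)>0$, then $t_{k-1}$ or $t_k$ belongs to $\supp\gamma_C$. Therefore, for $x\in Y$:
\begin{itemize}
\item[(a)] if $C\in I$, $c_C(s)>0$ and $\|x-c(s)\|\le\delta$, then $x\in W_C$;
\item[(b)] if $\|x-c(m\delta)\|\le\delta$, then $x\notin A$.
\end{itemize}

Consider the following system in the unknowns $s,s_1,\dots,s_m$ and $z,x\in Y$:
\begin{align}
s_k&=[s-(k-1)\delta]_0^\delta &&(1\le k\le m),\label{eq:sk}\\
z_C&=\Big[c^0_C+\sum_k\sigma^k_Cs_k\Big]_0^{\alpha_C} &&(C\in I\cup J),\label{eq:z}\\
s&=\Big[s+\delta-\sum_{C\in I}\Big(\sum_k\sigma^k_Cs_k-x_C\Big)\Big]_0^{m\delta},\label{eq:s}\\
x_C&\le z_C\quad(C\in I),\qquad x_C=z_C\quad(C\in J).\label{eq:x}
\end{align}

\begin{lemma}\label{lem:system}
In every solution of \eqref{eq:sk}--\eqref{eq:x} with $x\in A$, some $C\in I$ satisfies $x\in W_C$ and $z_C-x_C\ge\delta/|I|$.
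\end{lemma}

\begin{proof}
We have $s\in[0,m\delta]$, and \eqref{eq:sk} and \eqref{eq:z} give $z=c(s)$. Let $\Delta=\sum_{C\in I}(z_C-x_C)$, a sum of nonnegative terms. Equation \eqref{eq:s} reads $s=[s+\delta-\Delta]_0^{m\delta}$.

If $s=0$, then $z_I=x_I=0$ and $\Delta=0$, so the equation gives $s=\delta$, a contradiction. Hence $s>0$, which forces $\Delta\le\delta$ and so $\|x-c(s)\|\le\delta$. By (b), $s<m\delta$, which forces $\Delta\ge\delta$. Some $C\in I$ therefore has $z_C-x_C\ge\delta/|I|$. In particular $c_C(s)>0$, and (a) gives $x\in W_C$.
\end{proof}

Let $V$ be the set of the unknowns $s$, $s_1,\dots,s_m$ and $z_C$ for $C\in I\cup J$. Each $\xi\in V$ has an equation of the form $\xi=[\ell_\xi]_0^{a_\xi}$, with $a_\xi>0$. Here $\ell_\xi$ is a real constant plus an integer combination of $s,s_1,\dots,s_m$ and $(x_C)_{C\in I}$. In both constructions below, $i$ is the agent of the given type, and $\eta\in(0,1)$ satisfies
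\begin{equation}\label{eq:eta}
3\eta\,\alpha_C<\delta/|I|\qquad\text{for all }C\in I .
\end{equation}

\subsection{Proof of Theorem \ref{thm:stable}(2) and Theorem \ref{thm:counter}(1)}\label{app:bip}

\paragraph{Step 1. The graph.}
Introduce an agent $h$. For each $\xi\in V$, add three new agents and a cycle of length four through them and $h$, whose links have capacity $a_\xi$. Orient each cycle, starting from $h$. The orientation only serves to define payoffs.

For $C\in I$, let $j_C$ be the agent opposite $h$ on the cycle of $z_C$, and let link $C$ be $\{i,j_C\}$. For $C\in J$, identify $C$ with the first link of the cycle of $z_C$. The graph is bipartite, with $h$ and the agents opposite $h$ on one side. No agent other than $i$ has a budget.

\paragraph{Step 2. The payoffs.}
For an agent on a cycle other than $h$, let $p$ and $q$ be the weights of her incoming and outgoing cycle links. If she is not one of the $j_C$, her payoff is $2p-|q-p|$. The payoff of $j_C$ is
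\[
2p-(p-x_C)^+-2\eta(x_C-p)^+-\eta|q-x_C| .
\]
Let $q_\xi$ and $r_\xi$ be the weights of the first and last links of the cycle of $\xi$. Let $\hat\ell_\xi$ be obtained from $\ell_\xi$ by substituting $r_s$ for $s$, $r_{s_k}$ for $s_k$, and $r_{z_C}$ for $x_C$. The payoff of $h$ is
\[
K\sum_{\xi\in V}r_\xi-\sum_{\xi\in V}|q_\xi-\hat\ell_\xi| ,
\]
where $K$ is large enough to make it strictly increasing in every $r_\xi$. All these payoffs are concave and piecewise linear, and have no externalities.

\paragraph{Step 3. A stable network solves the system.}
Consider a cycle link with weight $q$ and capacity $a$. The payoff of its head is strictly increasing in $q$. The payoff of its tail depends on $q$ only through a negative multiple of $|q-\ell|$, where $\ell$ does not involve $q$. The unique best weight for the tail is thus $[\ell]_0^a$. If $q$ is larger, she gains by lowering it to that value. If $q$ is smaller, both members gain by raising it to that value. So $q=[\ell]_0^a$ in a stable network.

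It follows that the first two links of the cycle of $\xi$ have weight $q_\xi$. The last two have weight $x_C$ if $\xi=z_C$ with $C\in I$, and weight $q_\xi$ otherwise. Since $q_\xi=[\hat\ell_\xi]_0^{a_\xi}$, the values $\xi=q_\xi$ satisfy \eqref{eq:sk}--\eqref{eq:s}.

For $C\in J$, we have $x_C=z_C$ by construction. For $C\in I$, agent $j_C$ has $p=z_C$ and $q=x_C$. If $x_C>z_C$, she would gain $\eta(x_C-z_C)$ by lowering link $C$ alone to $z_C$. So \eqref{eq:x} holds.

\paragraph{Step 4. A blocking pair.}
Suppose that there is a stable network if the trap is simple, or a fully stable network if the trap is full. In both cases Step 3 applies, and the restriction of the network to $I\cup J$ belongs to $A$. Take $C$ as in Lemma \ref{lem:system}, and let $y$ be a witness for $C$.

The network $y$ is feasible and benefits $i$. It changes only links of $i$, and only $C$ if the trap is simple. Among the links of $i$, agent $j_C$ belongs only to $C$. If $y_C\le z_C$, she gains $(1-\eta)(y_C-x_C)>0$. If $y_C>z_C$, she gains
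\[
(z_C-x_C)-2\eta(y_C-z_C)-\eta(y_C-x_C)\ge\delta/|I|-3\eta\alpha_C>0 .
\]
Both members of $C$ gain, which contradicts stability or full stability, respectively.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:counter}(2)}\label{app:lin}

\paragraph{Step 1. Gates.}
A \emph{gate} $g$ has an output $q_g\in[0,a_g]$, where $a_g>0$ is the capacity of the output. It also has a list of inputs, which are outputs of gates and may be repeated, and a budget $B_g>0$ that is at least the sum of the capacities in this list. Its \emph{equation} is
\begin{equation}\label{eq:gate}
q_g=\min\{a_g,\ B_g-\text{sum of the inputs of }g\}.
\end{equation}
A gate \emph{reads} its inputs. A \emph{complement gate} reads a single input $p$ of capacity $a$ and has $B_g=a_g=a$. Its equation gives the output $\bar p=a-p$.

Each $\xi\in V$ will be an output of capacity $a_\xi$, and each $x_C$ with $C\in I$ will be an output of capacity $\alpha_C$. Introduce a complement gate for each of them. Using complements, we can write $\ell_\xi=b-S$, where $b$ is a constant and $S$ is a sum of outputs, possibly repeated. By adding $s+\bar s=m\delta$ to both $b$ and $S$ sufficiently often, we may assume that $b>0$ and that $S$ has at least one term. Let $B$ be the sum of the capacities of the terms of $S$. Introduce three gates, with budgets $B$, $B$, $b$ and equations
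\[
q_1=\min\{B,B-S\},\qquad q_2=\min\{b,B-q_1\},\qquad \xi=\min\{a_\xi,b-q_2\}.
\]
They give $q_2=\min\{b,S\}$, and hence $\xi=[b-S]_0^{a_\xi}=[\ell_\xi]_0^{a_\xi}$.

For $C\in I$, introduce a gate $j_C$ with input $\bar z_C$, budget $\alpha_C$ and output $x_C$. We will not claim that its equation holds.

Give level $0$ to all the gates introduced so far. Now replace each occurrence of an input in their lists by its double complement, computed by two new complement gates, of levels $1$ and $2$, that serve only this occurrence. After this replacement, a gate of level $\lambda$ reads distinct outputs, all from gates of level $\lambda-1$ modulo $3$. The equations of the gates other than the $j_C$ still imply \eqref{eq:sk}--\eqref{eq:s}.

\paragraph{Step 2. The game.}
The agents are $i$ and the gates. Each output $q_g$ is the weight of a link of capacity $a_g$. Its members are $g$, the gates that read it, and also $i$ if $g=j_C$ for some $C\in I$. These coalitions are distinct, because two gates never read each other's outputs. For $C\in J$, identify $C$ with the link of $z_C$. Thus all links of $I\cup J$ are outputs of level $0$.

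Gate $g$ has budget $B_g$ and payoff
\[
q_g+(1+\eta)\cdot(\text{sum of the inputs of }g).
\]
This payoff is linear and has no externalities.

\paragraph{Step 3. A fully stable network solves the system.}
In a feasible network, $q_g$ is at most the right-hand side of \eqref{eq:gate}. Suppose that the inequality is strict for a gate $g$, of level $\lambda$, that is not one of the $j_C$. Raise $q_g$ by a small $\varepsilon>0$, and let each reader of $q_g$ whose budget is exhausted lower its own output by $\varepsilon$. This is possible: the output of such a reader equals its budget minus its inputs, which is at least $a_g-q_g>0$.

For small $\varepsilon$, the new network is feasible. The lowered outputs are read only by gates of level $\lambda+2$, whereas the members of the coalition have levels $\lambda$ and $\lambda+1$. So $g$ gains $\varepsilon$ and each reader gains at least $\eta\varepsilon$, contrary to full stability.

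Hence \eqref{eq:sk}--\eqref{eq:s} hold in a fully stable network. The input of $j_C$ has weight $\alpha_C-z_C$, so its budget gives $x_C\le z_C$. Thus \eqref{eq:x} holds too.

\paragraph{Step 4. A blocking coalition.}
Suppose that a fully stable network exists. Its restriction to $I\cup J$ belongs to $A$. Take $C$ as in Lemma \ref{lem:system} and a witness $y$ for $C$. Change the links of $i$ as prescribed by $y$. Let $j_C$ lower its input by $(y_C-z_C)^+\le\alpha_C-z_C$. Each reader of $C$ is a complement gate of level $1$; let it lower its output from $\alpha_C-x_C$ to $\alpha_C-y_C$. All budgets are respected, and every lowered link contains a member of $C$.

The links lowered by the gates are outputs of levels $2$ and $1$. They lie outside $I\cup J$, so $i$ still gains. The other links of $i$ contain neither $j_C$ nor a reader of $C$. Each reader of $C$ therefore gains $\eta(y_C-x_C)>0$, and $j_C$ gains
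\[
y_C-x_C-(1+\eta)(y_C-z_C)^+ .
\]
This is positive if $y_C\le z_C$. Otherwise it equals $z_C-x_C-\eta(y_C-z_C)$, which is positive by Lemma \ref{lem:system} and \eqref{eq:eta}. All members of $C$ gain, a contradiction.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:jqc}}\label{app:jqc}

The set $\Af_i$ is closed and contains $X_\emptyset$. Take $T$ and $x$ as in Lemma \ref{lem:local}. For $C\in T$, choose a witness $y^{(C)}$ for $C$ at $x$. It belongs to $X_T$. Let $d^{(C)}\in\R^T$ be the restriction of $y^{(C)}-x$ to $T$. Its coordinate $C$ is positive and its other coordinates are nonpositive.

\paragraph{Step 1. A separating vector.}
By (JQC), every convex combination of the witnesses gives $i$ a larger payoff than $x$. Since $x$ is accepted, the convex hull of the vectors $d^{(C)}$ does not meet the nonpositive orthant. Strict separation of this compact convex set from the orthant gives $p\ge0$ with $p\cdot d^{(C)}>0$ for all $C\in T$.

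Let $\tilde x\in X_T$ be close to $x$. Formula \eqref{eq:witness} gives witnesses $\tilde y^{(C)}\in X_T$ at $\tilde x$ that are close to the $y^{(C)}$. The restrictions $\tilde d^{(C)}$ of $\tilde y^{(C)}-\tilde x$ to $T$ have the same sign constraints, and still satisfy $p\cdot\tilde d^{(C)}>0$. Let $Q$ be the square matrix with these columns.

\paragraph{Step 2. $Q$ has a nonnegative inverse.}
This is the classical property of productive Leontief matrices \cite{HS}, and we include the argument. Suppose that $Q\lambda\ge0$, and let $S=\{C\in T:\lambda_C<0\}$. Then
\[
0\le\sum_{D\in S}p_D(Q\lambda)_D=\sum_{C\in T}\lambda_C\rho_C,
\qquad\text{where }\rho_C=\sum_{D\in S}p_D\tilde d^{(C)}_D .
\]
For $C\in S$, we have $\rho_C\ge p\cdot\tilde d^{(C)}>0$. For $C\notin S$, we have $\rho_C\le0$ and $\lambda_C\ge0$. The sum would thus be negative if $S$ were nonempty. So $Q\lambda\ge0$ implies $\lambda\ge0$. Applying this to $\pm\lambda$ with $Q\lambda=0$ shows that $Q$ is invertible, and then $Q^{-1}\ge0$.

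\paragraph{Step 3. $\tilde x$ is accepted.}
Let $\lambda=Q^{-1}(1,\dots,1)$, which is nonnegative and nonzero. The convex combination $\sum_C\lambda_C\tilde y^{(C)}/\sum_C\lambda_C$ belongs to $F_i$ and is at least $\tilde x$ in every coordinate. Hence $\tilde x\in F_i$.

Suppose that $y^i\le\tilde x^i$, $y^{-i}=\tilde x^{-i}$ and $u_i(y)>u_i(\tilde x)$ for some $y\in X$. Then $y\in X_T\cap F_i$. With $\mu=Q^{-1}(\tilde x-y)_T\ge0$, we obtain
\[
\tilde x=\frac{y+\sum_{C\in T}\mu_C\,\tilde y^{(C)}}{1+\sum_{C\in T}\mu_C}.
\]
The networks on the right belong to $F_i$, have the same external weights as $\tilde x$, and give $i$ a larger payoff than $\tilde x$. This contradicts (JQC), so $\tilde x\in\Af_i$.

By Lemma \ref{lem:local}, $i$ has no full trap. The last assertion of the proposition follows from Theorem \ref{thm:exist}.\hfill$\square$

\end{document}
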